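# A Dichotomy for Database Repairing with a Soft Self-Join-Free Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft repairing, we delete weighted facts from a database so as to minimize the deleted weight plus a penalty for each remaining violation of a constraint. Carmeli, Grohe, Kimelfeld, Livshits and Tibi gave algorithms for certain functional dependencies and asked about other kinds of constraints. We determine the data complexity for every single constraint whose violations are the answers to a self-join-free conjunctive query without comparisons, where all weights are part of the input. The query may have projections, and some relations may be exempt from deletion. The problem is APX-complete if the query contains one of three patterns: a triangle, a path of three atoms, or a matrix product. Otherwise, it is solved in polynomial time by nested minimum cuts. The known triad criterion for weighted resilience is the special case of a Boolean query. We also separate polynomial time from NP-hardness for every single self-join-free dependency of three kinds: denial constraints without comparisons, equality-generating dependencies, and tuple-generating dependencies with one head atom.

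## 1 Introduction

Probabilistic approaches to data cleaning treat the violation of a constraint as evidence against a database, rather than as proof that the database is wrong. This view underlies Markov logic [15], the HoloClean system [14], and the framework of probabilistic unclean databases [5]. When cleaning is done by deletion, the search for the most probable clean database becomes a combinatorial problem. Each fact has a price for being deleted, each violation has a price for being left in place, and we want to pay as little as possible.

Carmeli et al. [4] called this problem *soft repairing* and studied it for Functional Dependencies (FDs), whose hard version had been classified by Livshits et al. [10]. They found polynomial-time algorithms for a single FD, for matching constraints, and for some generalizations, as well as a 3-approximation for all FD sets. They concluded by asking about denial constraints, Equality-Generating Dependencies (EGDs), and inclusion dependencies. Such constraints can span several relations, and their violations are then the answers to a join.

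The closest results for joins come from deletion propagation, and they concern self-join-free Conjunctive Queries (CQs). In *resilience*, all answers must be removed. Freire et al. [6] classified this problem for unit weights by means of a structure called a *triad*. Makhija and Gatterbauer [11] showed that under bag semantics, which amounts to weighted facts, it is hard exactly when there is a triad. In *aggregated deletion propagation*, a prescribed number of answers must be removed, and Hu et al. [8] classified this problem for unit weights. The integer program of [12] can express both of these goals, and also a unit-weight version of ours.

Neither classification gives the boundary for soft repairing. Counting all variables, consider the joins

$$R(x),S(x,y),T(y)\qquad\text{and}\qquad R(u,x),S(x,y),T(y,v).$$

Resilience is tractable for both, and aggregated deletion propagation is NP-hard for both. We will see that soft repairing is tractable for the first and APX-complete for the second.

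We find the exact boundary for one soft self-join-free constraint, in data complexity and with all weights in the input.

- Suppose that the violations are the answers to a self-join-free CQ without comparisons. Then soft repairing is APX-complete if the CQ has one of three *obstructions*, and is solvable in polynomial time otherwise (Theorem 4). Projections and undeletable relations are allowed, and the criterion can be tested in time polynomial in the CQ.
- The same dichotomy, applied to a rewriting of the CQ, holds when the input is known to satisfy a set of hard FDs (Theorem 16).
- For a self-join-free denial constraint without comparisons, EGD, or Tuple-Generating Dependency (TGD) with one head atom, a single obstruction separates polynomial time from NP-hardness (Theorem 17). This also classifies the most-probable-world problem for one Markov logic clause with distinct predicates and no equality, when each ground atom has its own weight (Corollary 20).

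A soft FD is itself a self-join, so these results complement the algorithms of [4] and do not subsume them.

Our algorithm alternates between two steps. The first treats the violations as facts of an additional relation and computes a minimum cut, following the flow algorithm for linear queries [13, 6]. This step alone fails on many tractable queries. The second step replaces a part of the query, called a *module*, with a single atom whose weights encode the optimal trade-offs of that part. Modules generalize the two simplification steps of Hu et al. [8]. The heart of the proof is a structural lemma: in a query without obstructions, one of the two steps always applies. EGDs need a further argument, since their violations involve a disequality, which cannot encode an arbitrary relation.

Section 2 defines the problem, and Section 3 states the classification. Section 4 gives the algorithm, and Section 5 proves hardness. Section 6 treats dependencies, and Section 7 lists open problems.

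## 2 Formal Setup

### 2.1 Databases and Queries

A *schema* is a finite set of relation symbols, each declared *trusted* or *untrusted*. A *database* $D$ is a finite set of facts. Trusted facts cannot be deleted, so by a *subset* of $D$ we always mean one that contains all of them. The model of [4] is the case where nothing is trusted.

A *CQ* $Q$ is a conjunction of relational atoms together with a set $F$ of *free* variables, chosen among the variables of the atoms. The other variables are *existential*. The CQ is *full* if all variables are free, and *Boolean* if none is. A *match* of $Q$ in $D$ is an assignment to all variables that maps every atom to a fact of $D$. An *answer* is the restriction of a match to $F$, and $Q(D)$ is the set of answers.

All CQs in this paper are *self-join-free*: no relation symbol occurs twice. We can therefore assume that no atom has a constant or a repeated variable, since such selections can be applied to its relation in advance. We write $\mathrm{var}(\alpha)$ for the variables of an atom $\alpha$, and call $\alpha$ trusted or untrusted according to its symbol.

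### 2.2 Soft Constraints

Every untrusted fact $f$ has a weight $w_f\ge0$, and the constraint has a weight $w\ge0$. Weights are rational numbers written in binary. We view a CQ $Q$ as the constraint whose violations are its answers. The cost of a subset $E$ of $D$ is

$$\mathrm{cost}(E\mid D)=\mathrm{del}(E)+w\cdot|Q(E)|,\qquad\text{where }\ \mathrm{del}(E)=\sum_{f\in D\setminus E}w_f .$$

A full CQ is a soft denial constraint, and it charges for every set of facts that forms a violation. Projection lets us charge once per affected entity instead.

### 2.3 Problem Definition: Soft Repairing

**Problem 1 (Soft Repairing).** Fix a schema and a CQ $Q$. Given $D$ and the weights, find an *optimal subset*, that is, a subset $E$ that minimizes $\mathrm{cost}(E\mid D)$.

**Example 2.** In the following constraints, $p$ is a passenger, $c$ a crew member, $f$ a flight, $a$ an airplane, and $d$ a defect. All relations are untrusted.

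$$\begin{aligned}
Q_1(p,f,a)&\leftarrow \mathrm{Booked}(p,f),\ \mathrm{Uses}(f,a),\ \mathrm{Grounded}(a)\\
Q_2(p,f,a,d)&\leftarrow \mathrm{Booked}(p,f),\ \mathrm{Uses}(f,a),\ \mathrm{Defect}(a,d)\\
Q_3(p,c,f,a)&\leftarrow \mathrm{Booked}(p,f),\ \mathrm{Crew}(c,f),\ \mathrm{Uses}(f,a),\ \mathrm{Grounded}(a)\\
Q_4(p,a)&\leftarrow \mathrm{Booked}(p,f),\ \mathrm{Uses}(f,a),\ \mathrm{Grounded}(a)
\end{aligned}$$

As hard constraints, $Q_1$ and $Q_4$ are equivalent: nobody is booked on a grounded airplane. As soft constraints, they count violations differently. ∎

## 3 Complexity Classification

Let $G$ be the graph on the variables of $Q$ in which two variables are adjacent if they occur together in an atom, trusted or not. A *connected set* is a nonempty set of variables that induces a connected subgraph of $G$. A set of variables *meets* an atom if it contains one of the atom's variables, and *avoids* the atom otherwise. We abbreviate $G-\mathrm{var}(\alpha)$ to $G-\alpha$.

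The variables of an atom form a clique. This has two consequences that we use throughout. First, two connected sets that meet the same atom have a connected union. Second, for every set $Y$ of variables, an atom meets at most one component of $G-Y$.

For untrusted atoms $\alpha,\beta,\gamma$, we use the following terms.

- $\alpha$ and $\beta$ are *linked avoiding* $\gamma$ if some connected set meets $\alpha$ and $\beta$ and avoids $\gamma$.
- $\alpha$ *escapes* $\beta$ if some connected set that contains a free variable meets $\alpha$ and avoids $\beta$.
- $\alpha$ and $\beta$ are *tied* if some connected set of existential variables meets both.

**Definition 3.** An *obstruction* is one of the following configurations of untrusted atoms.

1. A *triad* is a triple of atoms, every two of which are linked avoiding the third.
2. A *bridge* is a triple $(\alpha,\beta,\gamma)$ such that $\alpha,\beta$ are linked avoiding $\gamma$, the atoms $\gamma,\beta$ are linked avoiding $\alpha$, and both $\alpha$ and $\gamma$ escape $\beta$.
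3. A *product* is a pair of tied atoms, each of which escapes the other.

Triads are due to Freire et al. [6]. Products are modeled on the matrix-multiplication query, which is also the basic obstacle to efficient enumeration [2]. All three can be detected by polynomially many connectivity tests.

**Theorem 4.** *Let $Q$ be a self-join-free CQ. If $Q$ has no obstruction, then soft repairing for $Q$ is solvable in polynomial time. Otherwise, it is APX-complete.*

In a Boolean CQ no atom escapes another, so only triads remain, as in [11]. In a full CQ, $\alpha$ escapes $\beta$ if and only if $\mathrm{var}(\alpha)\not\subseteq\mathrm{var}(\beta)$. A full CQ has no products, and each of its triads is a bridge. Hence, *a full CQ has an obstruction if and only if it has a bridge*.

**Example 5.** The queries $Q_1$ and $Q_3$ of Example 2 have no bridge, so they are tractable. The three atoms of $Q_2$ form a bridge. In $Q_4$, the atoms Booked and Uses form a product. So $Q_2$ and $Q_4$ are APX-complete. None of the four has a triad, and thus all are tractable as hard constraints. ∎

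### 3.1 Approximation

Membership in APX follows from the covering argument that Carmeli et al. [4] use for FDs.

**Proposition 6.** *If $Q$ has $k$ untrusted atoms, then soft repairing has a polynomial-time $(k+1)$-approximation.*

*Proof.* Regard each answer in $Q(D)$ as an element of weight $w$. For each match, form the set that consists of its $k$ untrusted facts and its answer. A subset $E$ yields a hitting set of weight $\mathrm{cost}(E\mid D)$, namely the deleted facts and the remaining answers. Conversely, deleting the facts of a hitting set gives a subset whose cost is at most the weight of that set. Weighted hitting set with sets of size $k+1$ has a $(k+1)$-approximation [7]. ∎

## 4 Algorithm for Queries without Obstructions

### 4.1 A Minimum Cut

Let $Q^+$ be the Boolean CQ obtained from $Q$ by adding an untrusted atom $\omega=W(F)$. Its graph $G^+$ is $G$ with a clique on $F$. Let $D^+$ extend $D$ with a fact $W(a)$ of weight $w$ for each $a\in Q(D)$. By the proof of Proposition 6, soft repairing amounts to finding a lightest set of untrusted facts that hits every match of $Q^+$ in $D^+$.

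This is weighted resilience, which is known to reduce to a minimum cut in the absence of triads [13, 6, 11]. We include a proof that covers trusted atoms. It uses the following characterization of the consecutive-ones property.

**Theorem 7 (Tucker [16]).** *Let $\mathcal F$ be a family of subsets of a finite set $U$. Call two elements joined avoiding a third if they are connected by a sequence of successively intersecting members of $\mathcal F$, none of which contains the third. Then $U$ has a linear order in which every member of $\mathcal F$ is an interval if and only if there are no three elements, every two of which are joined avoiding the third.*

**Lemma 8.** *If $Q^+$ has no triad, then soft repairing for $Q$ is solvable in polynomial time.*

*Proof.* Let $U$ be the set of untrusted atoms of $Q^+$. For each connected set of $G^+$, put in $\mathcal F$ the set of untrusted atoms that it meets. Atoms that are joined avoiding $\gamma$ are linked avoiding $\gamma$. So Theorem 7 orders $U$ as $\alpha_1,\dots,\alpha_m$ in such a way that every connected set meets an interval of atoms.

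Build a directed graph on the untrusted facts that occur in matches of $Q^+$. Draw an arc from a fact of $\alpha_i$ to a fact of $\alpha_{i+1}$ whenever some match uses both. Every match gives a path $f_1,\dots,f_m$ from the first layer to the last.

Conversely, every such path comes from a match. Suppose, by induction, that a match $h$ uses $f_1,\dots,f_i$, and let $h'$ be a match that uses $f_i$ and $f_{i+1}$. The two agree on $\mathrm{var}(\alpha_i)$. Let $I$ be the union of the components of $G^+-\alpha_i$ that meet one of $\alpha_1,\dots,\alpha_{i-1}$. By the interval property, $I$ avoids $\alpha_{i+1}$. Take the assignment that equals $h$ on $I$ and $h'$ elsewhere. On each atom it agrees with $h$ or with $h'$, so it is a match, and it uses $f_1,\dots,f_{i+1}$.

The hitting sets are therefore the vertex cuts between the first and last layers, and a lightest one can be found in polynomial time. ∎

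### 4.2 Contracting a Module

Lemma 8 covers $Q_1$ but not $Q_3$, since Booked, Crew and Grounded form a triad of $Q_3^+$. However, Booked and Crew affect the rest of $Q_3$ only through one number per flight: the number of passenger–crew pairs. The next definition captures this situation.

**Definition 9.** A *module* of $Q$ is a pair $(Z,I)$, where $Z\subseteq F$ and $I$ is a union of components of $G-Z$, such that:

1. each of these components contains a free variable;
2. every untrusted atom that meets $I$ contains all of $Z$;
3. $I$ meets at least two untrusted atoms and avoids at least one.

A module determines two CQs. The *inner query* $Q_{\rm in}$ consists of the atoms that meet $I$, with the variables of $Z$ dropped. Its free variables are $F\cap I$. The *outer query* $Q_{\rm out}$ consists of the atoms that avoid $I$ and a new untrusted atom $M(Z,u)$, where $u$ is a new variable. Its free variables are $(F\setminus I)\cup\{u\}$. By condition 3, both have fewer untrusted atoms than $Q$.

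**Lemma 10.** *If $Q$ has no obstruction, then neither does $Q_{\rm in}$ or $Q_{\rm out}$.*

*Proof.* A connected set of $Q_{\rm in}$ is connected in $Q$, where it meets the same atoms and has the same free variables. So an obstruction of $Q_{\rm in}$ is an obstruction of $Q$.

For $Q_{\rm out}$, choose an untrusted atom $\alpha$ that meets $I$, and let $J\subseteq I$ be the component of $G-Z$ that it meets. Since $\alpha$ contains $Z$, the set $Z$ is a clique of $G$, and each of its variables has a neighbor in $J$. Given a connected set $C$ of $Q_{\rm out}$, obtain $C'$ by replacing $u$, if present, with $J$. Then $C'$ is connected in $Q$, and it contains a free variable if and only if $C$ does. It meets $\alpha$ if and only if $C$ meets $M(Z,u)$. Among the atoms that avoid $I$, the sets $C$ and $C'$ meet the same ones. Replacing $M(Z,u)$ with $\alpha$ therefore turns an obstruction of $Q_{\rm out}$ into one of $Q$. ∎

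**Lemma 11.** *If soft repairing is solvable in polynomial time for $Q_{\rm in}$ and $Q_{\rm out}$, then so it is for $Q$.*

*Proof.* For each assignment $c$ of constants of $D$ to $Z$, let $D_c$ be the database for $Q_{\rm in}$ obtained by selecting the facts that agree with $c$ and dropping the columns of $Z$. Let $D_0$ consist of the facts of the atoms that avoid $I$. By condition 2, each untrusted fact belongs to exactly one of these databases. A subset $E$ of $D$ thus corresponds to independent choices of subsets $E_0$ of $D_0$ and $E_c$ of $D_c$.

Let $n_c(E_0)$ be the number of assignments to $F\setminus I$ that extend $c$ and can be extended to satisfy, in $E_0$, all atoms that avoid $I$. This number is at most some $N$ that is polynomial in $|D|$. Since $Z$ is free and separates $I$ from the other variables,

$$\mathrm{cost}(E\mid D)=\mathrm{del}(E_0)+\sum_c\Big(\mathrm{del}(E_c)+w\,n_c(E_0)\cdot|Q_{\rm in}(E_c)|\Big).\tag{1}$$

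For every $c$ and every $n\in\{0,\dots,N\}$, compute an optimal subset $E_{c,n}$ of $D_c$ under the constraint weight $wn$. Each subset $E'$ of $D_c$ defines a line $\lambda\mapsto\mathrm{del}(E')+\lambda|Q_{\rm in}(E')|$. Let $g_c$ be the lower envelope, over $\lambda\ge0$, of the lines of the subsets $E_{c,n}$ and of the subset with no untrusted facts. Then $g_c(wn)$ is the optimal cost of $D_c$ under the weight $wn$, for every $n\le N$. By (1), the optimal cost of $D$ is

$$\min_{E_0}\Big(\mathrm{del}(E_0)+\sum_c g_c\big(w\,n_c(E_0)\big)\Big).\tag{2}$$

The function $g_c$ is concave and piecewise linear, and $g_c(0)=0$. Its slopes are integers, and the last one is $0$. Let $k_c\le|Q_{\rm in}(D_c)|$ be its first slope. For $j=1,\dots,k_c$, let $b_{c,j}$ be the point at which the slope drops below $j$. These are rationals of polynomial size, and integrating the slope gives

$$g_c(\lambda)=\sum_{j=1}^{k_c}\min(b_{c,j},\lambda).$$

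Let $D_{\rm out}$ consist of $D_0$ and the facts $M(c,j)$, with weights $b_{c,j}$. Keep the constraint weight $w$. Once $E_0$ is chosen, keeping $M(c,j)$ creates exactly $n_c(E_0)$ answers, which it shares with no other $M$-fact. The best decision about this fact costs $\min(b_{c,j},w\,n_c(E_0))$. Hence the optimal cost of $D_{\rm out}$ is also (2), and the part $E_0$ of an optimal subset of $D_{\rm out}$ attains that minimum. We return $E_0$ together with the subsets $E_{c,n_c(E_0)}$. ∎

### 4.3 Finding a Module

We now show that the two steps suffice.

**Lemma 12.** *If $Q$ has no obstruction and $Q^+$ has a triad, then $Q$ has a module.*

*Proof.* We first determine what the triad looks like in $Q$. A path of $G^+$ is a path of $G$ up to its first free variable. Therefore, if the triad is $\{\alpha,\beta,\omega\}$, then $\alpha$ and $\beta$ escape each other. They are also tied, since they are linked avoiding $\omega$. This is a product, so the triad consists of atoms of $Q$.

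Call one of its three links *missing* if it does not exist in $Q$. A path that realizes a missing link in $G^+$ passes through a free variable. Following the path from each end to the nearest free variable shows that both linked atoms escape the third. If no link is missing, then $Q$ has a triad. If exactly one is missing, then $Q$ has a bridge. So at least two are missing, and we can name the atoms $\alpha,\beta,\gamma$ so that the following hold in $Q$.

- (a) $\gamma$ is not linked with $\alpha$ avoiding $\beta$, nor with $\beta$ avoiding $\alpha$.
- (b) $\alpha$ and $\beta$ escape each other, and $\gamma$ escapes both.

As there is no product, $\alpha$ and $\beta$ are not tied. In particular, $Z_0=\mathrm{var}(\alpha)\cap\mathrm{var}(\beta)$ consists of free variables. The connected sets that witness (b) are disjoint from $Z_0$. This gives:

- (c) For every $Z\subseteq Z_0$, each of $\alpha,\beta,\gamma$ meets a component of $G-Z$, and that component contains a free variable.

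Let $J$ be the component of $G-Z_0$ that meets $\gamma$. Then $J$ avoids both $\alpha$ and $\beta$. Otherwise, a shortest path in $J$ from $\mathrm{var}(\gamma)$ to $\mathrm{var}(\alpha)\cup\mathrm{var}(\beta)$ would meet exactly one of $\alpha$ and $\beta$, contrary to (a). Let $Z_1\subseteq Z_0$ be the set of variables outside $J$ that have a neighbor in $J$. Then $J$ is also a component of $G-Z_1$.

**Case 1: $\alpha$ and $\beta$ meet different components of $G-Z_1$.** Together with $J$, we have three distinct components. Each contains a free variable and a neighbor of every variable in $Z_1$. Call a component *pure* if every untrusted atom that meets it contains $Z_1$. If two of the three are pure, then $Z_1$ and their union form a module.

Otherwise, we can choose two impure components $A$ and $B$ such that the atom $\varepsilon\in\{\alpha,\beta,\gamma\}$ that meets the third component contains $Z_1$. Indeed, if $J$ is impure, we include it among the two, and then $\varepsilon$ is $\alpha$ or $\beta$. If $J$ is pure, we take $\varepsilon=\gamma$.

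Let $\delta$ be an untrusted atom that meets $A$ and lacks some $z\in Z_1$. Let $\delta'$ be an untrusted atom that meets $B$ and lacks some $z'\in Z_1$. The set $A\cup\{z'\}$ links $\delta$ and $\varepsilon$ avoiding $\delta'$. The set $B\cup\{z\}$ links $\delta'$ and $\varepsilon$ avoiding $\delta$. The sets $A$ and $B$ show that $\delta$ and $\delta'$ escape $\varepsilon$. So $(\delta,\varepsilon,\delta')$ is a bridge, a contradiction.

**Case 2: $\alpha$ and $\beta$ meet the same component $K$ of $G-Z_1$.** Call an untrusted atom that meets $K$ *high* if it contains $Z_1$, and *low* otherwise. Both $\alpha$ and $\beta$ are high. We claim:

- (d) No low atom escapes a high atom.

Suppose that a low $\delta$ escapes a high $\varepsilon$, and let $z\in Z_1$ be a variable that $\delta$ lacks. The set $K$ links $\delta$ and $\varepsilon$ avoiding $\gamma$. The set $J\cup\{z\}$ links $\gamma$ and $\varepsilon$ avoiding $\delta$. The set $J$ shows that $\gamma$ escapes $\varepsilon$. So $(\delta,\varepsilon,\gamma)$ is a bridge, a contradiction. This proves (d).

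Let $\mathcal H$ be the set of high atoms that are not tied to any low atom. We show that $\alpha\in\mathcal H$. Suppose that a set $C$ ties $\alpha$ to a low atom $\delta$. Then $C$ avoids $\beta$, because $\alpha$ and $\beta$ are not tied. Joining $C$ with a set by which $\alpha$ escapes $\beta$ shows that $\delta$ escapes $\beta$, contrary to (d). By symmetry, $\beta\in\mathcal H$.

Let $Z$ be the set of variables common to all atoms of $\mathcal H$, so that $Z_1\subseteq Z\subseteq Z_0$. Let $I\subseteq K$ be the union of the components of $G-Z$ that meet $\alpha$ or $\beta$. Condition 1 of Definition 9 holds by (c). Condition 3 holds because $I$ meets $\alpha$ and $\beta$ and avoids $\gamma$. For condition 2, it suffices to show that every untrusted atom that meets $I$ belongs to $\mathcal H$.

Suppose not. Then some atom that meets $I$ is low or is tied to a low atom. A tying set is disjoint from $Z\subseteq F$, so in the second case it lies inside $I$. In both cases, some low atom $\delta$ meets $I$. Take a shortest path in $I$ from $\mathrm{var}(\delta)$ to a free variable $s$. Since $s\notin Z$, some $\varepsilon\in\mathcal H$ lacks $s$. The other variables of the path are existential, and they avoid $\varepsilon$ because $\varepsilon$ is not tied to $\delta$. So $\delta$ escapes $\varepsilon$, contrary to (d). ∎

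The positive side of Theorem 4 now follows by induction on the number of untrusted atoms. If $Q^+$ has no triad, we apply Lemma 8. Otherwise, Lemma 12 provides a module. By Lemma 10 and the induction hypothesis, its inner and outer queries are tractable, and Lemma 11 completes the step. The depth of the recursion depends only on $Q$.

## 5 Hardness for Queries with Obstructions

We call an untrusted fact *fixed* if its weight is $1+w\,|Q(D)|$. A subset that deletes a fixed fact costs more than $D$ itself, and can be replaced with $D$. So we may treat fixed facts as undeletable, for both exact and approximate solutions.

We begin with one query for each obstruction. All of their atoms are untrusted.

$$\begin{aligned}
P_{\rm tri}&\leftarrow R(u,x),\ S(x,v),\ T(v,u)\qquad\text{(with any set of free variables)}\\
P_{\rm bri}(u,x,y,v)&\leftarrow R(u,x),\ S(x,y),\ T(y,v)\\
P_{\rm pro}(u,v)&\leftarrow R(u,x),\ S(x,v)
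\end{aligned}$$

**Lemma 13.** *Soft repairing is APX-hard for each of these queries.*

*Proof.* We reduce from minimum vertex cover in cubic graphs, which is APX-hard [1]. Let $H$ be a simple cubic graph with $m$ edges and vertices $1,\dots,n$. We write each edge as $e=ij$ with $i<j$. For each query, we build a database and give a constant $\kappa$ with two properties.

- A vertex cover of size $s$ yields a subset of cost at most $\kappa m+s$.
- Every subset yields a set $C$ of vertices such that its cost is at least $\kappa m+|C|+\mathrm{unc}(C)$, where $\mathrm{unc}(C)$ is the number of edges that $C$ does not cover.

We can extend $C$ to a cover by adding at most $\mathrm{unc}(C)$ vertices. Since every cover has at least $m/3$ vertices, the two properties give an L-reduction.

*The query $P_{\rm pro}$, with $\kappa=2$.* Set $w=1$. For each edge $e=ij$, create the facts $r_e=R(i,e)$ and $s_e=S(e,j)$ of weight 1, and the fixed facts $R(j,e)$ and $S(e,i)$. The pair $(j,i)$ is always an answer, and $(i,j)$ is an answer if and only if $r_e$ and $s_e$ are both kept. These two pairs and these two facts together cost 3 if both facts are deleted, and 2 otherwise. The only other answers are $(i,i)$, produced by $r_e$, and $(j,j)$, produced by $s_e$.

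Let $C$ be the set of vertices $i$ for which $(i,i)$ is an answer. An edge that $C$ does not cover has lost both of its facts, which gives the lower bound. Given a cover, keep for each edge $ij$ only $r_e$ if $i$ is in the cover, and only $s_e$ otherwise.

*The query $P_{\rm tri}$, with $\kappa=1$.* Use the same facts for $R$ and $S$. Add a fact $T(i,i)$ of weight 1 for each vertex, and a fixed fact $T(j,i)$ for each edge $ij$. Each edge $e=ij$ has exactly three matches, whose deletable facts are

$$\{r_e,T(i,i)\},\qquad\{r_e,s_e\},\qquad\{s_e,T(j,j)\}.$$

Set $w=n+2m+1$. A subset with an answer costs more than deleting all deletable facts, so we may assume that no match remains. Let $C$ be the set of vertices $i$ for which $T(i,i)$ is deleted. Every edge loses one of $r_e,s_e$, and it loses both if $C$ does not cover it. Given a cover, delete its $T$-facts and treat $r_e,s_e$ as before.

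*The query $P_{\rm bri}$, with $\kappa=5$.* Set $w=1$. For each vertex $i$, create a fixed fact $R(0,i)$ and a fact $R(1,i)$ of weight $1+d_i$, where $d_i$ is the number of neighbors $j>i$. For each edge $e=ij$, create the fixed facts $S(i,e)$ and $T(e,0)$, and the facts $S(j,e)$ and $T(e,1)$ of weight 2.

Let $z_i\in\{0,1\}$ indicate that $R(1,i)$ is kept, and let $t\in\{0,1\}$ indicate that $T(e,1)$ is kept. With the best decision about $S(j,e)$, the facts and answers that involve $e$ cost

$$(1+z_i)(1+t)+\min\{2,(1+z_j)(1+t)\}+2(1-t).$$

This is $4+z_i+z_j$ for $t=0$ and $4+2z_i$ for $t=1$. The smaller value is $4+z_i+z_iz_j$. Adding $\sum_i(1+d_i)(1-z_i)$, the least cost for a given vector $z$ is

$$5m+\sum_i(1-z_i)+\sum_{ij}z_iz_j .$$

Both properties follow with $C=\{i: z_i=0\}$. ∎

Next, we transfer hardness to arbitrary queries. The construction follows the triad reduction of [6] and the query mappings of [8]. An *embedding* of a CQ $P$ in $Q$ has two parts. The first is an injective map $\iota$ from the atoms of $P$ to the atoms of $Q$ that sends untrusted atoms to untrusted atoms. The second is a connected set $C_p$ of $Q$ for each variable $p$ of $P$. We require that:

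- $C_p$ meets $\iota(\rho)$ if and only if $p\in\mathrm{var}(\rho)$, for every atom $\rho$ of $P$;
- $C_p$ contains a free variable if and only if $p$ is free.

For an assignment $g$ to the variables of $P$, define the assignment $\hat g$ to the variables of $Q$ by

$$\hat g(t)=\big(g(p)\big)_{p\,:\,t\in C_p}.$$

**Lemma 14.** *Suppose that $P$ embeds in $Q$. From a database $D_P$ for $P$, we can build in polynomial time a database $D$ for $Q$ with the following properties. The untrusted facts of $D$ are copies of those of $D_P$, with the same weights, and additional fixed facts. For corresponding subsets, $g\mapsto\hat g$ is a bijection between the matches, and it induces a bijection between the answers.*

*Proof.* Let $g$ range over all assignments into the constants of $D_P$. For an atom $\delta$ outside the image of $\iota$, include all facts $\hat g(\delta)$. For $\delta=\iota(\rho)$, include $\hat g(\delta)$ whenever $g(\rho)\in D_P$. By the first requirement, these two facts determine each other. If $\rho$ is untrusted, give the new fact the weight of $g(\rho)$. Make all other untrusted facts fixed.

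Let $h$ be a match of $Q$ in $D$. On each atom, $h$ agrees with some $\hat g$. So adjacent variables of $C_p$ have the same $p$-coordinate under $h$. Since $C_p$ is connected, all of its variables have the same $p$-coordinate, and hence $h=\hat g$ for a unique $g$. By construction, $\hat g$ is a match in a subset if and only if $g$ is a match in the corresponding subset. By the second requirement, the answers of $g$ and $\hat g$ determine each other. ∎

**Lemma 15.** *If $Q$ has an obstruction, then one of $P_{\rm tri}$, $P_{\rm bri}$, $P_{\rm pro}$ embeds in $Q$. Moreover, each $C_p$ can be chosen as a component of $G-F$ or of $G-\delta$ for an atom $\delta$.*

*Proof.* Given a triad, map $R,S,T$ to its atoms. For each pair of them, take the component that links the pair in the graph without the third atom. Declare a variable $p$ of $P_{\rm tri}$ free if $C_p$ contains a free variable.

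Given a product $\alpha,\beta$, map $R,S$ to $\alpha,\beta$. Let $C_x$ be the component of $G-F$ that meets both. Let $C_u$ be the component of $G-\beta$ that meets $\alpha$, and $C_v$ the component of $G-\alpha$ that meets $\beta$. The last two contain free variables, since the atoms escape each other.

Finally, suppose that $Q$ has a bridge $(\alpha,\beta,\gamma)$ and no triad. Map $R,S,T$ to $\alpha,\beta,\gamma$. Let $C_u$ and $C_v$ be the components of $G-\beta$ that meet $\alpha$ and $\gamma$, respectively. Both contain free variables. They are distinct because there is no triad, so $C_u$ avoids $\gamma$ and $C_v$ avoids $\alpha$. Let $C_x$ be the component of $G-\gamma$ that meets $\alpha$ and $\beta$, and $C_y$ the component of $G-\alpha$ that meets $\gamma$ and $\beta$. Then $C_u\subseteq C_x$ and $C_v\subseteq C_y$, so these also contain free variables. ∎

The reduction of Lemma 14 preserves costs. Lemmas 13–15 and Proposition 6 therefore complete the proof of Theorem 4.

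### 5.1 Extension to Databases That Satisfy FDs

Keys that are known to hold can make a hard constraint tractable. Let $\Sigma$ be a fixed set of FDs on the relations of $Q$. Read each as a set of rules $X\to t$ on the variables of the corresponding atom, and let $\mathrm{cl}$ denote closure under these rules. As in the induced rewrites of [6], let $Q^\Sigma$ be obtained by extending every atom $\alpha$ to $\mathrm{cl}(\mathrm{var}(\alpha))$ and replacing $F$ with $\mathrm{cl}(F)$.

**Theorem 16.** *Let $Q$ be a self-join-free CQ. On databases that satisfy $\Sigma$, soft repairing for $Q$ is solvable in polynomial time if $Q^\Sigma$ has no obstruction, and is APX-complete otherwise.*

*Proof.* Two matches that agree on a set $X$ agree on $\mathrm{cl}(X)$. So every fact that occurs in a match extends uniquely to a fact for $Q^\Sigma$, and the other facts can be kept and ignored. For corresponding subsets, the matches are the same and the answers are in bijection. This gives the algorithm.

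For hardness, let $Y$ be a closed set of variables. If $X\to t$ is a rule and $t\notin Y$, then some variable of $X$ is outside $Y$, and it lies in the same component of $G-Y$ as $t$. Following derivations backward, we see that for every set $X$, a component of $G-Y$ intersects $\mathrm{cl}(X)$ if and only if it intersects $X$. In particular, removing $Y$ from the graphs of $Q$ and $Q^\Sigma$ leaves the same components.

Lemma 15 gives an embedding in $Q^\Sigma$ in which every $C_p$ is such a component, for some closed $Y$. It is therefore also an embedding in $Q$. For every rule $X\to t$, if $t\in C_p$ then $X$ intersects $C_p$. Hence the values of $\hat g$ on $X$ determine $\hat g(t)$, and the database of Lemma 14 satisfies $\Sigma$. ∎

For example, $Q_2$ becomes tractable if each flight is known to use a single airplane.

## 6 Classification of Dependencies

A *self-join-free dependency* $\varphi$ has a *body* $B$, which is a conjunction of relational atoms with distinct symbols, and one of three forms:

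- a *denial constraint* $B\to\bot$;
- a *TGD* $B\to\exists\bar z\,S(\bar y,\bar z)$, where $\bar y$ consists of variables of $B$ and the symbol $S$ does not occur in $B$;
- an *EGD* $B\to x=y$, where $x$ and $y$ are distinct variables of $B$.

An inclusion dependency between two different relations is a TGD of this form. A *violation* in $E$ is a match of $B$ in $E$ that does not satisfy the head in $E$. Soft repairing is defined as before, with the number of violations in place of $|Q(E)|$.

Let $Q_0$ be the full CQ with body $B$. For a denial constraint, let $Q_\varphi=Q_0$. For a TGD or an EGD, obtain $Q_\varphi$ by adding to $Q_0$ a trusted atom $\mathrm{Bad}(\bar y)$ or $\mathrm{Bad}(x,y)$, respectively.

**Theorem 17.** *Let $\varphi$ be a self-join-free dependency. If $Q_\varphi$ has no bridge, then soft repairing for $\varphi$ is solvable in polynomial time. Otherwise, it is NP-hard, and it is APX-complete if $\varphi$ is a denial constraint or a TGD.*

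For denial constraints, this is Theorem 4. For a TGD, restoring a deleted $S$-fact never increases the cost, so we may keep all of them. The violations are then the answers to $Q_\varphi$, where Bad holds the tuples of constants that have no witness in $S$. Conversely, any relation Bad arises in this way, by giving a witness to every tuple outside it. The two problems are thus equivalent, with costs preserved.

For an EGD, filling Bad with all pairs of distinct constants gives the algorithm. The converse step fails, because we cannot choose the disequality relation. The rest of this section proves hardness for EGDs. We start with two EGDs whose bodies have no bridge. In the second one, $A$ is trusted.

$$\varphi_1:\ R(a),\,S(b,p),\,T(p,v)\to a=b\qquad\qquad\varphi_2:\ R(a),\,S(b),\,A(b,v),\,T(v)\to a=b$$

**Lemma 18.** *Soft repairing is NP-hard for $\varphi_1$ and for $\varphi_2$.*

*Proof.* We reduce from Clique [9]. Let $H$ have $n$ vertices, $m\ge2$ edges and no isolated vertices, and let $2\le k\le n$. Set $w=1$ and

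$$L=m+2k,\qquad \lambda=\tfrac32k,\qquad q_i=L\deg(i)-1,\qquad K_0=\sum_i(\deg(i)+q_i).$$

The values of $b$ are the edges of $H$ and, for each vertex $i$, a further $q_i$ values called *pads*. An edge is *attached* to its two endpoints, and a pad is attached to its vertex. The facts are as follows.

- Each vertex $i$ has $L+1$ facts of $T$, indexed by $\ell=0,\dots,L$. They are $T(i,\ell)$ for $\varphi_1$ and $T(\langle i,\ell\rangle)$ for $\varphi_2$. The fact with $\ell=0$ is fixed, and the others have weight $((m+2)q_i+1)/L$.
- Whenever $b$ is attached to $i$, we have $S(b,i)$ for $\varphi_1$. For $\varphi_2$, we have $S(b)$ and all the facts $A(b,\langle i,\ell\rangle)$. The $S$-facts of edges are fixed, and the single $S$-fact of a pad has weight $m+2$.
- There is a fixed fact $R(*)$ with a new constant $*$. Each edge $e$ has a fact $R(e)$ of weight $\rho=K_0-2-2L+\lambda$.

Since $n\le2m$, we have $K_0\ge2mL\ge2L+2$, so $\rho\ge0$.

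Let $t_i$ be the number of kept $T$-facts of $i$. Let $r_e$ indicate that $R(e)$ is kept, and let $N=1+\sum_e r_e$. For both EGDs, an edge $e=ij$ contributes $(t_i+t_j)(N-r_e)$ violations, and a kept pad of $i$ contributes $t_iN$.

When all other decisions are unchanged, the cost is an affine function of $t_i$. So some optimal subset has $t_i=1+Lz_i$ with $z_i\in\{0,1\}$ for every $i$. Let $U=\{i:z_i=1\}$. Since $1\le N\le m+1$ and $L+1>m+2$, this subset keeps the pads of $i$ exactly when $z_i=0$. By the choice of $q_i$,

$$\sum_i\big(\deg(i)\,t_i+q_i(1-z_i)\big)=K_0+|U|.$$

The number of violations is therefore

$$N\,(K_0+|U|)-\sum_{e=ij}r_e\,(2+Lz_i+Lz_j).$$

The deleted pads and $T$-facts of $i$ weigh $(m+2)q_i+1-z_i$ in total, and the deleted $R$-facts weigh $\rho\sum_e(1-r_e)$. Summing up, the cost is

$$c_0+\sum_{e=ij}r_e\big(|U|-\lambda+L(2-z_i-z_j)\big),\qquad\text{where }\ c_0=K_0+m\rho+\sum_i\big((m+2)q_i+1\big).$$

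As $L\ge\lambda$, the coefficient of $r_e$ is negative only if $|U|<\lambda$ and both endpoints of $e$ are in $U$. Let $e(U)$ be the number of edges inside $U$. Then the optimal cost is

$$c_0-\max_U\ e(U)\cdot\max\{0,\lambda-|U|\}.$$

Let $\psi(s)=\binom s2(\lambda-s)$. We have $\psi(s+1)-\psi(s)=\frac s2(3k-3s-1)$, so over the nonnegative integers $\psi$ has a unique maximum, at $s=k$, and $\psi(k)>0$. Since $e(U)\le\binom{|U|}2$, the optimal cost is at most $c_0-\psi(k)$ if and only if $H$ has a clique of size $k$. ∎

In the next lemma, we view the body of $\varphi_1$ or $\varphi_2$ as a full CQ.

**Lemma 19.** *Let $\varphi$ be an EGD $B\to x=y$ such that $Q_\varphi$ has a bridge and $Q_0$ has none. Then the body of $\varphi_1$ or of $\varphi_2$ embeds in $Q_0$ in such a way that one of $x,y$ belongs only to $C_a$, and the other only to $C_b$.*

*Proof.* Let $G$ be the graph of $Q_0$. The graph of $Q_\varphi$ is $G$ with the edge $xy$. Suppose that $\alpha,\beta$ are linked avoiding $\gamma$ in $Q_\varphi$ but not in $Q_0$. Then $x$ and $y$ lie in different components of $G-\gamma$. One of these meets $\alpha$ and avoids $\beta$, and the other meets $\beta$ and avoids $\alpha$.

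We first find untrusted atoms $\alpha,\beta,\gamma$ such that:

- (i) $\alpha,\beta$ are linked avoiding $\gamma$ in $Q_\varphi$ but not in $Q_0$;
- (ii) $\gamma,\beta$ are linked avoiding $\alpha$ in $Q_0$;
- (iii) $\mathrm{var}(\gamma)\not\subseteq\mathrm{var}(\beta)$.

Take a bridge $(\alpha,\beta,\gamma)$ of $Q_\varphi$. At least one of its two links is missing in $Q_0$. If exactly one is missing, we are done, possibly after exchanging $\alpha$ and $\gamma$.

Suppose that both are missing. Name $x,y$ so that in $G-\gamma$ the component of $x$ meets $\alpha$ and the component of $y$ meets $\beta$. The component of $G-\alpha$ that meets $\beta$ avoids $\gamma$. So it lies inside the component of $y$ in $G-\gamma$, and it does not contain $x$. Hence the component of $x$ in $G-\alpha$ meets $\gamma$ and avoids $\beta$. Its union with the component of $x$ in $G-\gamma$ links $\alpha$ and $\gamma$ avoiding $\beta$ in $Q_0$. Also, $\mathrm{var}(\gamma)\not\subseteq\mathrm{var}(\alpha)$, since $\gamma,\beta$ are linked avoiding $\alpha$ in $Q_\varphi$. Exchanging $\alpha$ and $\beta$ now gives (i)–(iii).

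Map $R,S,T$ to $\alpha,\beta,\gamma$. Let $C_a$ and $C_b$ be the components of $G-\gamma$ that meet $\alpha$ and $\beta$, respectively. By (i), they are distinct and each contains one of $x,y$. The remaining sets of the embedding will be subsets of $\mathrm{var}(\gamma)$, so they contain neither $x$ nor $y$. By (ii), there is a shortest path $t_1,\dots,t_\ell$ in $G-\alpha$ from $\mathrm{var}(\beta)$ to $\mathrm{var}(\gamma)$.

If $\ell=1$, then $t_1$ occurs in $\beta$ and $\gamma$ but not in $\alpha$. By (iii), choose $t\in\mathrm{var}(\gamma)\setminus\mathrm{var}(\beta)$. This variable does not occur in $\alpha$. Otherwise, it would link $\alpha$ and $\gamma$ avoiding $\beta$, and by (i) and (ii), the triple $(\alpha,\gamma,\beta)$ would be a bridge of $Q_0$. So $C_p=\{t_1\}$ and $C_v=\{t\}$ complete an embedding of the body of $\varphi_1$.

If $\ell\ge2$, then $t_1,\dots,t_{\ell-1}\in C_b$, and $t_\ell$ occurs in $\gamma$ but in neither $\alpha$ nor $\beta$. Let $\eta$ be an atom that contains $t_{\ell-1}$ and $t_\ell$. It differs from $\alpha,\beta,\gamma$. It meets $C_b$, and hence avoids $C_a$. Mapping $A$ to $\eta$ and taking $C_v=\{t_\ell\}$ completes an embedding of the body of $\varphi_2$. ∎

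We can now finish the proof of Theorem 17. Let $\varphi$ be an EGD such that $Q_\varphi$ has a bridge. If $Q_0$ also has a bridge, take a database for $Q_0$ and tag each value with the variable of its column. Every match is then a violation, so hardness follows from Theorem 4. Otherwise, apply Lemma 14 to the embedding of Lemma 19. The values of $\hat g$ on $x$ and $y$ are $g(a)$ and $g(b)$, in some order. Thus $\hat g$ is a violation if and only if $g$ is, and hardness follows from Lemma 18. ∎

Finally, we return to Markov logic. Fix a clause with distinct predicates and no equality. The input consists of a finite domain, a weight $w\ge0$ for the clause, and a rational weight of either sign for each ground atom. A *most probable world* maximizes the total weight of its true atoms minus $w$ times the number of falsified groundings.

**Corollary 20.** *For such a clause, a most probable world can be found in polynomial time if the full CQ formed by its atoms, all untrusted, has no bridge. Otherwise, the problem is NP-hard.*

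*Proof.* Replace each predicate that occurs positively with its complement, and negate the weights of its ground atoms. This shifts the objective by a constant and turns the clause into a denial constraint. Ground atoms of nonpositive weight can now be made false at no loss, and the others form an instance of soft repairing. Conversely, we encode a database by giving weight $-1$ to every ground atom outside it. ∎

## 7 Conclusions and Open Problems

We classified the complexity of soft repairing for a single self-join-free CQ, and for a single self-join-free dependency of the three kinds in Section 6. For CQs, softness adds exactly two sources of hardness to the triads of the hard problem: bridges and products. In their absence, minimum cuts and module contraction always find an optimal subset.

**Open Problems.** Our results leave the following questions unanswered.

- *Sets of constraints.* A set is hard whenever one of its members is, since the others can be given weight zero. We do not classify sets of individually tractable constraints that share untrusted relations.
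- *Self-joins.* These bring in other algorithms, such as the matching algorithm of [4]. The valued constraint satisfaction approach to resilience [3] may be useful here.
- *Comparisons.* Treating each comparison as a trusted atom gives a sufficient condition for tractability. By Theorem 17, for a full CQ with one disequality the condition is also necessary, unless P = NP. We do not settle several disequalities or order comparisons.
- *Approximation for EGDs.* The reduction of Lemma 18 does not preserve approximation, so we do not know which of the NP-hard EGDs have an approximation scheme.
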